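# Deep Convolutional Neural Networks on Square-Integrable Functions: Deformation Stability Without Loss of Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallat, 2012, sought feature extractors that are contractive, conserve energy, and are Lipschitz-stable to deformations on all of $L^2(\mathbb R^d)$. For energy-conserving convolutional networks, the known stability bounds require a restricted signal class, such as the cartoon functions treated by Grohs, Wiatowski, and Bölcskei, 2016. We construct convolution–modulus networks that have all three properties on the whole of $L^2(\mathbb R^d)$, in every dimension. Any finite number of smooth wavelet scattering layers can be continued to such a network. With shortcut-connections, the bound involves only the $C^1$-norm of the deformation. With integrable filters, it also involves a modulus of continuity of the Jacobian, which can be prescribed to be arbitrarily weak. We show that this extra term cannot be removed for any network of integrable filters with slowly varying frequency responses.

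## I. Introduction

A feature extractor $\Phi$ should be insensitive to small deformations $(F_\tau f)(x)=f(x-\tau(x))$, and it should not achieve this by discarding the signal. In windowed form, the requirements that guide Mallat's theory [1] are
$$|||\Phi(f)-\Phi(f')|||\le\|f-f'\|_2,\qquad |||\Phi(f)|||=\|f\|_2,\tag{1}$$
$$|||\Phi(F_\tau f)-\Phi(f)|||\le C\big(R\|\tau\|_\infty+\|D\tau\|_\infty+\|D^2\tau\|_\infty\big)\|f\|_2,\tag{2}$$
where $1/R$ is the scale up to which translations are to be ignored.

For scattering networks built from admissible wavelets, Mallat proved (1). He also proved a version of (2) in which $\|f\|_2$ is replaced by the sum of the norms of all layers. Führ and Getter [5] showed that this sum is infinite on a dense subset of $L^2$. Nicola and Trapasso [4] lowered the regularity of $\tau$ in Mallat's theorem to $C^{1,\gamma}$. They singled out
$$|||\Phi(F_\tau f)-\Phi(f)|||\le C\big(R\|\tau\|_\infty+\|D\tau\|_\infty\big)\|f\|_2\tag{3}$$
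as the natural estimate for wavelet scattering, and left it open. Bounds in terms of $\|f\|_2$ are known at finite depth [1], [8], with constants that grow with depth.

Wiatowski and Bölcskei [2] allowed general filters that change from layer to layer. They deduced stability from contractivity and from the stability of the signal class itself. This covers band-limited functions [2] and, with exponent $1/2$, cartoon functions [3], but the method cannot cover $L^2$ [3, Remark 2]. Getter and Trapasso [7] study Sobolev thresholds for wave-packet networks. Energy conservation alone is known in great generality [6], [9]. To our knowledge, no convolution–modulus network was known to satisfy both (1) and (2) on $L^2(\mathbb R^d)$.

*Contributions.* We construct networks within the framework of [2], [3] that satisfy (1) and (2) for every $f\in L^2(\mathbb R^d)$. If shortcut-connections [10] are admitted, we obtain (3) as well (Theorem 1). Conversely, (3) fails for every energy-conserving network whose filters are integrable and vary slowly at high frequencies, whatever filters are chosen in each layer (Theorem 2). The main new tool is a Lyapunov functional that charges the deformation error of each layer to the energy the layer outputs.

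*Notation.* We set $\hat f(\omega)=\int f(x)e^{-2\pi i\omega\cdot x}dx$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|u\|_{H^1}=\|\langle\cdot\rangle\hat u\|_2$. For a countable family $u=(u_q)$, we put $\|u\|_2^2=\sum_q\|u_q\|_2^2$. Convolutions and moduli act on families componentwise. Matrices carry the operator norm, and
$$\operatorname{osc}_s(D\tau):=\sup_{|x-y|\le s}|D\tau(x)-D\tau(y)|.$$
For an operator $X$, we write $[g,X]u:=g*(Xu)-X(g*u)$.

## II. Convolutional feature extractors

We use the architecture of [2], [3] with the modulus non-linearity. Layer $n\ge1$ consists of an output atom $\chi_{n-1}$ and countably many propagating atoms $g_\lambda$, $\lambda\in\Lambda_n$, such that
$$|\hat\chi_{n-1}|^2+\sum_{\lambda\in\Lambda_n}|\hat g_\lambda|^2\le1.\tag{4}$$
The layer is *Parseval* if equality holds. Atoms belong to $L^1\cap L^2$, except that we also admit *shortcuts*. These are propagating atoms $\delta+g$, where $\delta$ is the Dirac measure and $g\in L^1\cap L^2$.

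For paths $q\in\Lambda_1\times\dots\times\Lambda_n$, define
$$U[\emptyset]f=f,\qquad U[(q,\lambda)]f=|g_\lambda*U[q]f|.$$
Let $U^nf$ be the family of all $U[q]f$ with $q$ of length $n$. The features are
$$\Phi^n(f):=\chi_n*U^nf,\qquad \Phi(f):=(\Phi^n(f))_{n\ge0},\qquad |||\Phi(f)|||^2:=\sum_n\|\Phi^n(f)\|_2^2.$$
By (4) and induction,
$$\sum_{i<n}\|\Phi^i(f)-\Phi^i(f')\|_2^2+\|U^nf-U^nf'\|_2^2\le\|f-f'\|_2^2.\tag{5}$$
Hence $\Phi$ is contractive. If all layers are Parseval and $f'=0$, then (5) is an equality.

**Remark 1.** Sub-sampling in [3] is a unitary dilation and commutes with the modulus. It can be absorbed into the atoms without changing norms or inner products of features, so we omit it.

## III. The networks

Fix $R>0$. The first $n_0\ge1$ layers may be any layers of the following kind.

**Definition 1.** A Parseval layer is *regular* if $|\omega||\hat\chi_{n-1}(\omega)|\le AR$ and
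$$\sum_{\lambda\in\Lambda_n}|\partial^\beta\hat g_\lambda(\omega)|\le A_\beta(R+|\omega|)^{-|\beta|}\quad\text{for all multi-indices }\beta.$$

Smooth band-limited dyadic Parseval wavelet banks with coarsest scale $1/R$, directional or not, are regular with constants independent of $R$.

To build the remaining layers, let $\phi(x)=c_dR^de^{-\langle Rx\rangle}$, normalized by $\int\phi=1$, and let $k=\phi*\phi$. Both functions are positive and even, and
$$|\nabla\phi|\le R\phi,\qquad|\nabla k|\le Rk.\tag{6}$$
Set
$$h:=\delta-\alpha k,\qquad\alpha:=\tfrac{1+i}2,\qquad\hat\chi:=\hat\phi\,(1-\hat k/2)^{1/2}.$$
Since $|\hat h|^2=1-\hat k+\hat k^2/2$, the pair $\{\chi,h\}$ is a Parseval layer. It is also regular, and
$$\tfrac12\|\phi*u\|_2^2\le\|\chi*u\|_2^2\le\|\phi*u\|_2^2.\tag{7}$$

Layer $n>n_0$ first splits its input with a bank $(b_{n,j})_{j\ge0}$ and then applies $\{\chi,h\}$ to the channel $j=0$. Its atoms are
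$$\chi_{n-1}=\chi*b_{n,0},\qquad g_{n,0}=h*b_{n,0},\qquad g_{n,j}=b_{n,j}\quad(j\ge1).$$

**Definition 2.** The network is of *shortcut type* if, for all $n>n_0$, $b_{n,0}=\delta$ and there are no other channels. In this case we put $s_n:=0$.

The network is of *wavelet type*, with parameters $0<s_n\le2^{-n}$, if
$$\hat b_{n,0}=e^{-y_n},\qquad\hat b_{n,j}=\psi(2^{-j}y_n)\quad(j\ge1),\qquad\psi(y):=(e^{-2y}-e^{-4y})^{1/2}.$$
Here
$$y_n(\omega):=\frac{\langle\omega\rangle^{\kappa_n}}{2\cdot4^nS_{n-1}^2},\qquad\kappa_n:=2^{-n}s_n,$$
with $S_{n_0}:=1$ and $S_n:=1+\sup_\omega\langle\omega\rangle\hat b_{n,0}(\omega)$.

In the wavelet type, $\sum_j\hat b_{n,j}^2$ telescopes to $1$, and all atoms of the layers $n>n_0$ are Schwartz functions. Moreover,
$$b_{n,0}\ge0,\qquad1-\hat b_{n,0}(\omega)^2\le4^{-n}S_{n-1}^{-2}\langle\omega\rangle^2.\tag{8}$$
For the positivity, recall that $s\mapsto e^{-\theta s^\gamma}$, with $\theta>0$ and $0<\gamma\le1$, is the Laplace transform of a positive measure [14, Ch. XIII]. Thus $\hat b_{n,0}$ is a positive mixture of Gaussians. The same holds for $\phi$, so $\hat\chi>0$.

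## IV. Main results

We measure a vector field by
$$\mathcal N(v):=R\|v\|_\infty+\|Dv\|_\infty+\sum_{n>n_0}\operatorname{osc}_{s_n}(Dv).$$
Constants $C$ depend only on $d$ and on the constants in Definition 1. In particular, they do not depend on $R$, $n_0$, or $(s_n)$. The central estimate concerns infinitesimal deformations.

**Proposition 1.** *Let $\Phi$ be as in Definition 2. Let $t\mapsto f_t$ be a Lipschitz curve in $L^2$ with $f_t\in H^1$ and $\partial_tf_t=v_t\cdot\nabla f_t$, where $v_t\in C^1(\mathbb R^d,\mathbb R^d)$ and $\mathcal N(v_t)<\infty$. Then, for almost every $t$,*
$$|||\partial_t\Phi(f_t)|||\le Cn_0\,\mathcal N(v_t)\|f_t\|_2.$$

The proof is given in Appendix A. Integrating this estimate yields the main theorem.

**Theorem 1.** *Every network of Definition 2 satisfies (1). For all $f\in L^2(\mathbb R^d)$ and all $\tau\in C^1(\mathbb R^d,\mathbb R^d)$ with $\|D\tau\|_\infty\le\frac12$,*
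$$|||\Phi(F_\tau f)-\Phi(f)|||\le Cn_0\,\mathcal N(\tau)\|f\|_2.\tag{9}$$
*In particular, the shortcut type satisfies (3) and the wavelet type satisfies (2).*

*Proof.* For (9), we may assume $\mathcal N(\tau)<\infty$. Since $\Phi$ is contractive and $F_\tau$ is bounded, we may also assume $f\in C_c^\infty$. The maps $\gamma_t=\mathrm{id}-t\tau$, $0\le t\le1$, are diffeomorphisms with $2$-Lipschitz inverses. The curve $f_t:=(F_\tau f)\circ\gamma_t^{-1}$ joins $F_\tau f$ to $f$, and $\|f_t\|_2\le C\|f\|_2$. Differentiating $f_t\circ\gamma_t=F_\tau f$ gives $\partial_tf_t=v_t\cdot\nabla f_t$, with
$$v_t=\tau\circ\gamma_t^{-1},\qquad Dv_t=\big(D\tau(I-tD\tau)^{-1}\big)\circ\gamma_t^{-1}.$$
The map $B\mapsto B(I-tB)^{-1}$ is $4$-Lipschitz on $\{|B|\le\frac12\}$. Hence $\mathcal N(v_t)\le8\mathcal N(\tau)$, and Proposition 1 gives (9). The last assertion follows from $\operatorname{osc}_s(D\tau)\le s\|D^2\tau\|_\infty$.

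For energy conservation, by equality in (5) it suffices to show $\|U^nf\|_2\to0$ for $f\in L^2$. Let $\rho_r$ be the uniform probability density on the ball of radius $r$ about $0$. Since $U^n$ is contractive and commutes with translations,
$$\|U^nf-\rho_r*U^nf\|_2\le\sup_{|y|\le r}\|f-f(\cdot-y)\|_2.\tag{10}$$
Choose $M_r$ with $\rho_r\le M_r\phi$. For $n\ge n_0$ we have $U^nf\ge0$, so (7) gives
$$M_r^{-1}\|\rho_r*U^nf\|_2\le\|\phi*U^nf\|_2\le\sqrt2\,\|\Phi^n(f)\|_2+\|\hat\phi(1-\hat b_{n+1,0})\|_\infty\|f\|_2.$$
The right-hand side tends to $0$ by (5) and (8). Let $n\to\infty$ and then $r\to0$ in (10). ∎

The use of positivity to move energy to low frequencies goes back to [1]; see also [6], [9]. Repeatedly removing a mean and taking a modulus appears in [11].

**Remark 2.** Given any modulus of continuity $\varpi$, choose $(s_n)$ with $\sum_n\varpi(s_n)\le1$. The wavelet type then satisfies (2) with $\|D^2\tau\|_\infty$ replaced by $\sup_s\operatorname{osc}_s(D\tau)/\varpi(s)$. For cartoon functions, (9) is of first order in $\tau$ and does not depend on the length of the edges.

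The next theorem shows that, without shortcuts, some such modulus is needed. Call a network *slowly varying* if, for every $n$ and every $\xi\in\mathbb R^d$,
$$\lim_{|\omega|\to\infty}\sum_{\lambda\in\Lambda_n}|\hat g_\lambda(\omega+\xi)-\hat g_\lambda(\omega)|^2=0.\tag{11}$$
No rate and no uniformity in $n$ are required. The condition holds whenever $\sum_\lambda|\nabla\hat g_\lambda(\omega)|^2\to0$. It thus covers smooth wavelet, curvelet, and shearlet banks, as well as both types in Definition 2.

**Theorem 2.** *Let $\Phi$ be a slowly varying network that satisfies (4) and has no shortcuts. For every $\varepsilon>0$, there are $f$ with $\|f\|_2=1$ and a smooth $\tau$ with $\|\tau\|_\infty+\|D\tau\|_\infty\le\varepsilon$ such that*
$$|\langle\Phi(f),\Phi(F_\tau f)\rangle|\le\varepsilon.\tag{12}$$
*The signal $f$ is a multiple of the indicator function of finitely many boxes. Consequently, if $|||\Phi(f)|||\ge c\|f\|_2$ on $L^2(\mathbb R^d)$, then for every $\varepsilon>0$,*
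$$\sup\big\{|||\Phi(F_\tau f)-\Phi(f)|||:\ \|f\|_2=1,\ \|\tau\|_\infty+\|D\tau\|_\infty\le\varepsilon\big\}\ge\sqrt2\,c.$$

*Proof.* Appendix B proves (12). For the consequence, expand the square, use $\|F_\tau f\|_2^2\ge(1+\varepsilon)^{-d}$, and let $\varepsilon\to0$. ∎

Among slowly varying networks, therefore, (1) and (3) can hold together if shortcuts are admitted, and cannot otherwise. Weyl–Heisenberg banks violate (11), and we do not know whether Theorem 2 holds without this hypothesis.

Finally, the decoupling technique of [2] transfers Theorem 1 to arbitrary filters and non-linearities.

**Corollary 1.** *Let $\Phi$ be the network all of whose layers equal $\{\chi,h\}$. Then $\Phi$ is a homeomorphism onto its image. Let $\Phi_\Omega$ be the feature extractor of any weakly admissible module-sequence in the sense of [3]. Then*
$$f\mapsto\big(\Phi_\Omega(\Phi^n(f))\big)_{n\ge0}$$
*is contractive and satisfies (3) on $L^2(\mathbb R^d)$, for $\tau$ as in Theorem 1, with $C$ depending only on $d$. It conserves energy whenever $\Phi_\Omega$ does.*

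*Proof.* Suppose $\Phi(f_i)\to\Phi(f)$. Then $\|f_i\|_2\to\|f\|_2$ and $\chi*f_i\to\chi*f$. As $\hat\chi>0$, we get $f_i\to f$ weakly, and hence in norm. This proves injectivity and continuity of the inverse. The remaining claims follow from Theorem 1 and the contractivity of $\Phi_\Omega$ [2, Prop. 4]. ∎

**Remark 3.** Stability on $L^2$ is easy to obtain if energy may be discarded, or if non-pointwise operations such as local $L^2$-pooling are allowed. Theorem 1 uses neither. Its frequency selectivity comes from the first $n_0$ layers, since the later bands are very wide. No rate of energy decay is claimed.

## Appendix A: Proof of Proposition 1

The curves $f_t$, $U[q]f_t$, and $\Phi(f_t)$ are Lipschitz with values in Hilbert spaces. They are therefore all differentiable at almost every $t$. Fix such a $t$ and put $v=v_t$. After rescaling time and amplitude, we may assume $\mathcal N(v)=\|f_t\|_2=1$. Define
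$$X:=v\cdot\nabla,\qquad\mathcal D:=\partial_t-X,\qquad u_q:=U[q]f_t,\qquad e_q:=\mathcal Du_q.$$
Let $u^n$ and $e^n$ be the families indexed by paths of length $n$. Neither the atoms nor the modulus increase the $H^1$-norm, so $u_q\in H^1$. Also, $\|u^n\|_2\le1$ and $e^0=0$. With $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$, we have
$$\mathcal D(g*u)=g*\mathcal Du+[g,X]u,\qquad\mathcal D|z|=\operatorname{Re}\big(\overline{\operatorname{sgn}z}\,\mathcal Dz\big).\tag{13}$$
For spatial derivatives, the second rule is the Sobolev chain rule. For $\partial_t$, pass to difference quotients that converge almost everywhere. On $\{z=0\}$, the left and right quotients of $|z|$ have opposite signs, so their common limit is $0$.

The proof combines two estimates. Lemma 1 below gives
$$\sum_{\lambda\in\Lambda_n}\|[g_\lambda,X]u\|_2^2\le C\|u\|_2^2\quad(n\le n_0),\tag{14}$$
$$\sum_j\|[b_{n,j},X]u\|_2^2\le c_n^2\|u\|_2^2\quad(n>n_0),\qquad\sum_{n>n_0}c_n\le C.\tag{15}$$
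Lemma 2 below gives a constant $\mu=\mu(d)>0$ with the following property. For $u\ge0$, $e=\mathcal Du$, $u^+=|h*u|$, and $e^+=\mathcal Du^+$,
$$\|e^+\|_2^2+\mu\langle|e^+|,u^+\rangle+\tfrac18\|\chi*\partial_tu\|_2^2\le\|e\|_2^2+\mu\langle|e|,u\rangle+C\|\chi*u\|_2^2.\tag{16}$$

*The first $n_0$ layers.* Here we add up commutator errors, as in [1]. Put
$$Y_n^2:=\|e^n\|_2^2+\sum_{i<n}\|\chi_i*e^i\|_2^2.$$
By (4), (13), and (14), $Y_n\le Y_{n-1}+C$. Hence $Y_{n_0}\le Cn_0$. Writing $Xu=\operatorname{div}(vu)-u\operatorname{div}v$ and using Definition 1, we get $\|\chi_i*Xu^i\|_2\le C$ for $i<n_0$. Since $\partial_tu^i=e^i+Xu^i$,
$$\|e^{n_0}\|_2^2+\sum_{i<n_0}\|\partial_t\Phi^i(f_t)\|_2^2\le Cn_0^2.\tag{17}$$

*The remaining layers.* Call a path *low-pass* if its length exceeds $n_0$ and its last index is $0$. Define
$$\Gamma_q(e,u):=\begin{cases}\langle|e|,u\rangle,&q\text{ low-pass},\\ \|e\|_2\|u\|_2,&\text{otherwise},\end{cases}$$
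and, summing over paths of length $n$,
$$V_n:=\sum_q\big(\|e_q\|_2^2+\mu\,\Gamma_q(e_q,u_q)\big).$$
By (17), $V_{n_0}\le Cn_0^2$.

Fix $n>n_0$, write $b_j=b_{n,j}$, and let $q$ have length $n-1$. Then $u_q\ge0$ and $b_0*u_q\ge0$. We have $\sum_j\|b_j*e_q\|_2^2=\|e_q\|_2^2$, and Cauchy–Schwarz gives
$$\sum_j\Gamma_{(q,j)}(b_j*e_q,b_j*u_q)\le\|e_q\|_2\|u_q\|_2.\tag{18}$$

For low-pass $q$ we need a better bound. Let $P$ be the Fourier multiplier $(1-\hat b_0^2)^{1/2}$. Since $b_0$ is non-negative and even, the left-hand side of (18) is at most
$$\langle|e_q|,b_0*b_0*u_q\rangle+\|e_q\|_2\|Pu_q\|_2\le\langle|e_q|,u_q\rangle+2\|e_q\|_2\|Pu_q\|_2.\tag{19}$$
In the shortcut type, $P=0$. In the wavelet type, a low-pass path $q=(q',0)$ satisfies $\|u_q\|_{H^1}\le S_{n-1}\|u_{q'}\|_2$. By (8), we therefore have, in both cases,
$$\sum_{q\text{ low-pass}}\|Pu_q\|_2^2\le4^{-n}.\tag{20}$$

Let $\widetilde V_n$ be defined like $V_n$, but from the pairs $(\mathcal D(b_j*u_q),\,b_j*u_q)$. By (13) and (15), the families $(\mathcal D(b_j*u_q))_{q,j}$ and $(b_j*e_q)_{q,j}$ differ by at most $c_n$ in norm. Together with (18)–(20), this yields
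$$\widetilde V_n\le V_{n-1}+C(c_n+2^{-n})(1+V_{n-1}).$$

In the channels $j\ge1$, taking the modulus increases no term. In the channels $j=0$, apply (16) to $u=b_0*u_q$. We obtain
$$V_n+\tfrac18\|\partial_t\Phi^{n-1}(f_t)\|_2^2\le V_{n-1}+C(c_n+2^{-n})(1+V_{n-1})+C\|\Phi^{n-1}(f_t)\|_2^2.\tag{21}$$
Now $\sum_n(c_n+2^{-n})\le C$ and $\sum_n\|\Phi^n(f_t)\|_2^2\le1$. The discrete Gronwall inequality gives $\sup_nV_n\le Cn_0^2$. Summing (21) over $n$ and adding (17), we get $|||\partial_t\Phi(f_t)|||^2\le Cn_0^2$. This proves the proposition, given the two lemmas. ∎

**Lemma 1.** *If $\mathcal N(v)=1$, then (14) and (15) hold for all $u\in H^1$.*

*Proof.* We use the commutator theorem of Coifman and Meyer [12]. It states that if $|\partial^\beta p(\omega)|\le B_\beta\langle\omega\rangle^{1-|\beta|}$ for all $\beta$, and $a$ is bounded and Lipschitz, then the multiplier $p(D)$ satisfies
$$\|[p(D),a]\|_{L^2\to L^2}\le C'(\|a\|_\infty+\|\nabla a\|_\infty),$$
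where $C'$ depends only on $d$ and the $B_\beta$. Since
$$[m(D),w_l\partial_l]u=[m(D)\partial_l,w_l]u-m(D)(u\,\partial_lw_l),$$
every symbol with $|\partial^\beta m|\le C_\beta\langle\omega\rangle^{-|\beta|}$ satisfies
$$\|[m(D),w\cdot\nabla]u\|_2\le C(\|w\|_\infty+\|Dw\|_\infty)\|u\|_2.\tag{22}$$

For (14), rescale to $R=1$, apply (22) to the finite sums $m=\sum\pm\hat g_\lambda$, and average the square over independent signs.

The bound (15) is trivial in the shortcut type. In the wavelet type, it again suffices to treat finite sums $m=\sum\pm\hat b_{n,j}$. All derivatives $(y\partial_y)^l\psi$ are $O(\min\{y^{1/2},y^{-1}\})$, and all $(y\partial_y)^le^{-y}$ are bounded. Moreover, $\log y_n$ differs from $\kappa_n\log\langle\omega\rangle$ by a constant. The chain rule therefore gives
$$|m|\le C,\qquad|\partial^\beta m|\le C_\beta\kappa_n\langle\omega\rangle^{-|\beta|}\quad(\beta\ne0).\tag{23}$$

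Let $w$ be a mollification of $v$ at radius $s_n$. By (22), the field $v-w$ contributes at most $C(s_n+\operatorname{osc}_{s_n}(Dv))$ to the commutator norm. The field $w$ satisfies $\|Dw\|_\infty\le1$ and $\|D^2w\|_\infty\le C/s_n$. If $K$ is the convolution kernel of $m(D)$, then
$$[m(D),w\cdot\nabla]u(x)=\int K(x-y)\,(w(y)-w(x))\cdot\nabla u(y)\,dy.$$
Write $w(y)-w(x)=Dw(x)(y-x)+E(x,y)$.

The linear term is a sum of entries of $Dw$ times the multipliers $\omega_l\partial_im$. By (23), it has operator norm at most $C\kappa_n$.

In the remainder, integrate by parts. The resulting kernel is bounded by
$$Cs_n^{-1}\big(|z||K(z)|+|z|^2|\nabla K(z)|\big),\qquad z=x-y.$$
Up to constants, the Fourier transforms of $z_iK$ and $z_i^2\partial_lK$ are $\partial_im$ and $\partial_i^2(\omega_lm)$. By (23), these are symbols of order $-1$ with seminorms $O(\kappa_n)$. Their smooth dyadic pieces at $\langle\omega\rangle\approx2^r$ thus have kernels of $L^1$-norm $O(\kappa_n2^{-r})$. Summing over $r\ge0$, the remainder has operator norm at most $C\kappa_n/s_n=C2^{-n}$.

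Hence (15) holds with $c_n=C(2^{-n}+\operatorname{osc}_{s_n}(Dv))$. ∎

The second lemma rests on an alternative. Where $u$ exceeds its local mean, the layer lowers $u$, and this pays for the growth of the error. Elsewhere, the imaginary part of $\alpha$ makes the modulus remove a fixed fraction of the error.

**Lemma 2.** *If $\mathcal N(v)=1$, then (16) holds whenever $0\le u\in H^1$, $\partial_tu\in L^2$ is real, and $e^+$ is given by (13).*

*Proof.* The case $u=0$ is immediate. Otherwise, $m:=k*u>0$. Put $r:=[k,X]u$. Integration by parts and (6) give, with $c_0=d+2$, the pointwise bounds
$$|r|\le c_0m,\qquad|\phi*Xu|\le c_0\,\phi*u.\tag{24}$$
Let $a:=\|\phi*e\|_2$ and $b:=\|\phi*u\|_2$. Since $k=\phi*\phi$ with $\phi$ positive and even,
$$\|k*e\|_2\le a,\qquad\|m\|_2\le b,\qquad\langle|k*e|,u\rangle\le ab,\qquad\langle m,u\rangle=b^2.\tag{25}$$

Set $z:=h*u=u-\alpha m$ and
$$\zeta:=\mathcal Dz=h*e-\alpha r=e-\alpha(k*e+r).$$
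By (13), $e^+=\operatorname{Re}(\bar z\zeta)/|z|$. With $I:=\operatorname{Im}(\bar z\zeta)/|z|$, we have $|\zeta|^2=(e^+)^2+I^2$. The Parseval property and (7) give $\|h*e\|_2^2\le\|e\|_2^2-a^2/2$. Expanding $\|\zeta\|_2^2$ and using (24) and (25), we find
$$\|e^+\|_2^2\le\|e\|_2^2-\tfrac12a^2-\|I\|_2^2+2c_0\langle|e|,m\rangle+C(ab+b^2).\tag{26}$$
Next, $|e^+|\le|e|+|k*e|+c_0m$ and $u^+\le u+m$. By (25),
$$\langle|e^+|,u^+\rangle\le\langle|e|,u^+\rangle+C(ab+b^2).\tag{27}$$

Choose $\mu:=8c_0$. In view of (26) and (27), we must bound
$$Q:=\int|e|\,\big(2c_0m+\mu(u^+-u)\big)\,dx.$$
Observe that $(u^+)^2=u^2-um+m^2/2$.

On $\{u\ge m\}$, this gives $(u^+)^2\le u^2-um/2\le(u-m/4)^2$. The integrand of $Q$ is therefore non-positive there.

On $\{u<m\}$, we have $|z|=u^+\le m$, so the integrand is at most $10c_0|e|m$. Since $e$ is real and $\operatorname{Im}\bar z=m/2$, the definition of $I$ gives, on this set,
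$$\tfrac12|e|\le\frac{m|e|}{2|z|}\le|I|+|k*e|+c_0m.$$

Thus $Q\le C(\|I\|_2b+ab+b^2)$. Add $\mu$ times (27) to (26), and absorb the mixed terms using $\|I\|_2^2$ and $a^2/4$. The result is
$$\|e^+\|_2^2+\mu\langle|e^+|,u^+\rangle\le\|e\|_2^2+\mu\langle|e|,u\rangle-\tfrac14a^2+Cb^2.$$
Finally, (7) and (24) give $\|\chi*\partial_tu\|_2\le a+c_0b$ and $b^2\le2\|\chi*u\|_2^2$. This proves (16). ∎

## Appendix B: Proof of Theorem 2

We construct two nested stripe patterns whose duty cycles differ slightly at many widely separated scales. The differences alternate in sign, so a small deformation maps one pattern to the other. Each scale nevertheless reduces the correlation of the features by a fixed factor. The idea of multiplying such affinities is Kakutani's [13].

*Affinities.* Fix a depth $D$. Define $A_D(u,u'):=\|u\|_2\|u'\|_2$ and, for $0\le n<D$,
$$A_n(u,u'):=\|\chi_n*u\|_2\|\chi_n*u'\|_2+\sum_{\lambda\in\Lambda_{n+1}}A_{n+1}(|g_\lambda*u|,|g_\lambda*u'|).$$
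For families with a common index set, put $A_n(u,u'):=\sum_qA_n(u_q,u_q')$. Each $A_n$ is symmetric, non-negative, and positively homogeneous in each argument. Induction, (4), and Cauchy–Schwarz give
$$A_n(u,u')\le\|u\|_2\|u'\|_2,\qquad|A_n(u,u')-A_n(w,u')|\le\|u-w\|_2\|u'\|_2.\tag{28}$$
Applying (5) to the sub-networks rooted at depth $D$, we also get
$$|\langle\Phi(f),\Phi(f')\rangle|\le A_0(f,f').\tag{29}$$

*Profiles.* Let $\mathcal P$ consist of the countable families $a=(a_q)$ of non-negative $1$-periodic functions with
$$\|a\|\le1,\qquad\|a(\cdot+t)-a\|^2\le8|t|\quad\text{for all }t.$$
The norm is that of $L^2([0,1];\ell^2)$. Write $\hat a(m)\in\ell^2$ for the Fourier coefficients. For $|m|>M$, the average of $|e^{2\pi imt}-1|^2$ over $0\le t\le1/M$ is at least $1$. Also, positivity gives $\|\hat a(m)\|\le\|\hat a(0)\|$. Hence, for all $M\in\mathbb N$,
$$\sum_{|m|>M}\|\hat a(m)\|^2\le\frac4M,\qquad\|a\|^2\le(2M+1)\|\hat a(0)\|^2+\frac4M.\tag{30}$$

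Let $\mathbf e_1$ be the first coordinate vector. Let $G_n^Na$ be the mean-zero family, indexed by $(q,\lambda)$ with $\lambda\in\Lambda_{n+1}$, whose Fourier coefficients for $m\ne0$ are $\hat a_q(m)\hat g_\lambda(mN\mathbf e_1)$. The map $T_n^Na:=|G_n^Na|$ is contractive and commutes with translations. It therefore preserves $\mathcal P$, and by (4),
$$\|T_n^Na\|^2\le\|a\|^2-\|\hat a(0)\|^2.\tag{31}$$

A *pattern* is a function $u=|E|^{-1/2}\mathbf 1_{E\times[0,1]^{d-1}}$, where $E$ is a finite union of intervals. Call $N$ *adapted* to $u$ if all endpoints of $E$ lie in $N^{-1}\mathbb Z$. In that case, the family
$$(a\odot_Nu)(x):=a(Nx_1)u(x)$$
has norm exactly $\|a\|$, for any periodic family $a$.

Fix patterns $u,u'$ and $n<D$. Lemma 3 below shows that, as adapted $N,N'\to\infty$,
$$\begin{aligned}A_n(a\odot_Nu,\,a'\odot_{N'}u')\le{}&\|\hat a(0)\|\,\|\hat a'(0)\|\,A_n(u,u')\\&+A_{n+1}\big((T_n^Na)\odot_Nu,\,(T_n^{N'}a')\odot_{N'}u'\big)+o(1),\end{aligned}\tag{32}$$
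uniformly over $a,a'\in\mathcal P$ with a common index set.

*Adding one scale.* Let $\frac14<p<\frac34$ with $p\ne\frac12$, and put $p'=1-p$. Take the scalar profiles
$$a=p^{-1/2}\mathbf 1_{[0,p)},\qquad a'=(p')^{-1/2}\mathbf 1_{[0,p')},$$
which belong to $\mathcal P$. Suppose $n+M^2\le D$. Define $a^0=a$, $a^{i+1}=T_{n+i}^Na^i$, and $\sigma_i=\|\widehat{a^i}(0)\|$, and define the primed quantities likewise.

By (31), $\sum_i\sigma_i^2\le1$ and $\|a^i\|$ is non-increasing. Some $i<M^2$ has $\sigma_i^2\le M^{-2}$, so (30) gives $\|a^{M^2}\|^2\le7/M$. The same holds for $a'$. Since $\sigma_0=\sqrt p$ and $\sigma_0'=\sqrt{1-p}$, Cauchy–Schwarz on the indices $i\ge1$ gives
$$\sum_i\sigma_i\sigma_i'\le\rho:=2\sqrt{p(1-p)}<1.$$
Iterate (32) $M^2$ times. For all sufficiently large adapted $N,N'$, we obtain
$$A_n(a\odot_Nu,\,a'\odot_{N'}u')\le\rho\max_{0\le i<M^2}A_{n+i}(u,u')+\frac8M.\tag{33}$$

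*The signals.* Fix a rational $p\in(\frac12,\frac34)$, an even integer $L$, and $M\in\mathbb N$, and set $D=LM^2$. Let $p_j=p$ for odd $j$ and $p_j=1-p$ for even $j$, and let $p_j'=1-p_j$.

Start with $E_0=E_0'=[0,1)$. At step $j$, cut every interval of $E_{j-1}$ and of $E_{j-1}'$ into $\nu_j$ equal cells. Keeping the left fraction $p_j$, respectively $p_j'$, of each cell defines $E_j$ and $E_j'$. The two sets have the same number of intervals, of common lengths $\ell_j$ and $\ell_j'$, and all endpoints are rational. Let $u_j,u_j'$ be the corresponding patterns.

For suitably divisible $\nu_j$, the frequencies $N=\nu_j/\ell_{j-1}$ and $N'=\nu_j/\ell_{j-1}'$ are adapted to $u_{j-1}$ and $u_{j-1}'$. Then $u_j=a\odot_Nu_{j-1}$ and $u_j'=a'\odot_{N'}u_{j-1}'$, with the profiles above for $p_j$ and $p_j'$. Choose $\nu_j$ so large that (33) holds for all $n\le D-jM^2$. The numbers
$$\Theta_j:=\max_{0\le n\le D-jM^2}A_n(u_j,u_j')$$
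then satisfy $\Theta_0\le1$ and $\Theta_j\le\rho\Theta_{j-1}+8/M$. Therefore
$$A_0(u_L,u_L')\le\rho^L+\frac8{M(1-\rho)}.\tag{34}$$

*The deformation.* Let $\gamma$ be the identity outside $[0,1]$. Inside, let it map each interval of $E_L'$, and each piece discarded in the primed construction, affinely and increasingly onto its unprimed counterpart. The pieces occur in the same order in both constructions, so $\gamma$ is a homeomorphism.

Put $\vartheta=p/(1-p)$. The ratio $\ell_j/\ell_j'$ equals $\vartheta$ for odd $j$ and $1$ for even $j$. On a piece discarded at step $j$, the slope of $\gamma$ is
$$\frac{\ell_{j-1}(1-p_j)}{\ell_{j-1}'(1-p_j')}\in\{\vartheta^{-1},\vartheta^2\}.$$
On $E_L'$ the slope is $1$, and $|E_L|=|E_L'|$. Thus $\tau(x):=(x_1-\gamma(x_1))\mathbf e_1$ satisfies
$$F_\tau u_L=u_L',\qquad\|\tau\|_\infty\le\|D\tau\|_\infty\le\vartheta^2-1,$$
regardless of $L$ and $M$.

First choose $p$ with $2(\vartheta^2-1)\le\varepsilon$. Then choose $L$ and $M$ so that the right-hand side of (34) is at most $\varepsilon/2$. Mollifying $\tau$ increases neither of its two norms, and by dominated convergence it changes $F_\tau u_L$ arbitrarily little in $L^2$. By (28) and (29), the estimate (12) follows with $f=u_L$. Only (32) is left to prove. ∎

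**Lemma 3.** *Under the hypotheses of Theorem 2, (32) holds.*

*Proof.* Fix $m\ne0$ and put $w_m=e^{2\pi imNx_1}u$. By (11) and dominated convergence,
$$\sum_\lambda\|g_\lambda*w_m-\hat g_\lambda(mN\mathbf e_1)w_m\|_2^2=\int\sum_\lambda|\hat g_\lambda(mN\mathbf e_1+\xi)-\hat g_\lambda(mN\mathbf e_1)|^2|\hat u(\xi)|^2d\xi\to0.$$
The Riemann–Lebesgue lemma likewise gives $\|\chi_n*w_m\|_2\to0$. The Fourier tails of profiles are uniformly small by (30). Hence, in the norm of families and uniformly over $a\in\mathcal P$,
$$\chi_n*(a_q\odot_Nu)=\hat a_q(0)\,\chi_n*u+o(1),\tag{35}$$
$$g_\lambda*(a_q\odot_Nu)=\hat a_q(0)\,g_\lambda*u+(G_n^Na)_{q,\lambda}\odot_Nu+o(1).\tag{36}$$

Given $\eta>0$, choose a finite set $\Lambda^*\subseteq\Lambda_{n+1}$ outside which both $(g_\lambda*u)_\lambda$ and $(g_\lambda*u')_\lambda$ have norm at most $\eta$. The part of $G_n^Na$ with $\lambda\in\Lambda^*$ has squared norm at most
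$$\sup_{|\omega|\ge N}\sum_{\lambda\in\Lambda^*}|\hat g_\lambda(\omega)|^2.$$
This tends to $0$ because the atoms are integrable. It is the only step that fails for a shortcut.

Up to an error of norm $\eta+o(1)$, the modulus of (36) therefore equals $\hat a_q(0)|g_\lambda*u|$ for $\lambda\in\Lambda^*$, and $(T_n^Na)_{q,\lambda}\odot_Nu$ for $\lambda\notin\Lambda^*$. The same holds for the primed quantities. Insert these expressions and (35) into the definition of $A_n$. By (28), this costs $O(\eta)+o(1)$.

The output term and the channels in $\Lambda^*$ contribute at most
$$\sum_q\hat a_q(0)\hat a_q'(0)\,A_n(u,u')\le\|\hat a(0)\|\,\|\hat a'(0)\|\,A_n(u,u').$$
The other channels contribute at most the second term on the right-hand side of (32). Letting $\eta\to0$ proves the lemma. ∎
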